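\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Obs}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{On the Computational Tractability of Robust Reinforcement Learning\\ with Unknown State Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust Markov decision process describes a small abstraction of a complicated world and leaves everything else to an adversary. Existing efficient learners for this model must be told what the abstraction is. We show that they need not be, provided the abstract state is an unknown linear function of the observation. We give a deterministic polynomial-time learner, using no oracles, whose regret against the maximin value is $\tilde O(\sqrt T)$ times a polynomial in the dimension, the episode length and the number of actions. The adversary chooses both the abstract transitions, within unknown credal sets, and the rest of each observation, with full knowledge of the history. Finding a linear abstraction is NP-hard, and the learner never finds one. We also show that two natural relaxations of the assumption require exponentially many episodes.
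\end{abstract}

\section{Introduction}

An agent cannot hold an exact model of an environment more complex than itself. It may still be able to track a few quantities that obey simple laws regardless of what else happens. Robust hypotheses formalize such partial knowledge~\cite{kosoy25,appel25}. A hypothesis constrains the environment, an adversary fills in the rest, and the learner must earn what it could have guaranteed had it known the hypothesis. Efficient learning of such hypotheses is a goal of the learning-theoretic approach to AI alignment~\cite{kosoy18}.

Kosoy and Pathak~\cite{kp26} recently gave a polynomial-time learner for robust bandits whose laws form an unknown linear subspace. They asked which other classes can be learned efficiently, and whether their techniques reach the sequential setting of Appel and Kosoy~\cite{appel25}. The standard example in that setting is the tabular robust Markov decision process (MDP), where the learner observes the abstract state. Someone has therefore already decided which aspects of the world matter. An autonomous agent receives only raw observations.

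There is a large literature on learning abstractions from raw observations, but it makes assumptions about the part of the observation that the abstraction discards. Usually that part is fresh noise, or a Markov chain that the agent cannot influence. This is a realizability assumption on the very part of the world we had hoped not to model.

\paragraph{Our results} We remove that assumption for linear abstractions. Observations are vectors in $\R^n$. An unknown matrix maps each observation to the indicator vector of one of $k$ abstract states, and these states follow an unknown robust MDP. Nothing else is constrained. The other directions of the observation may depend on the whole history, react to the learner, or imitate other abstractions. We prove that this class has a polynomial-time learner with $\tilde O(\sqrt T)$ regret (Theorem~\ref{thm:main}). To our knowledge, no efficient learner was known for it at any rate $T^{1-\alpha}$.

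The proof needs only a lower bound on the value function whose level sets can be detected linearly (Theorem~\ref{thm:cert}). It needs no Bellman completeness, no Markov property and no coverage condition. The main idea is that the state-action pairs which fail to guarantee a given value lie in a subspace. We approximate this subspace from the inside by a growing ellipsoid, as in~\cite{kp26}. No sample is known to lie near the subspace, so we use a calibrated forecaster to decide how much weight each sample gets.

\section{Setting}

The game has $T$ episodes of $H$ steps and a finite action set $\A$. Episode $t$ opens with an observation $s_{t,1}$ chosen by the adversary. At step $h$:
\begin{enumerate}
\item The learner chooses $a_{t,h}\in\A$.
\item The adversary, knowing the entire history, chooses a joint distribution $P_{t,h}$ for a reward in $[0,1]$ and the next observation.
\item The pair $(r_{t,h},s_{t,h+1})\sim P_{t,h}$ is drawn and shown to the learner.
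\end{enumerate}
We write $\E_{t,h}$ for expectation given everything that precedes this draw. A hypothesis restricts the adversary and assigns a guaranteed value $V_1(s)$ to each initial observation. The regret is
\[
R_T=\E\sum_{t=1}^T\Big(V_1(s_{t,1})-\sum_{h=1}^H r_{t,h}\Big).
\]

\textbf{Computational tractability.} As in~\cite{kp26}, we want running time polynomial in $T$ and the problem size, and regret at most $T^{1-\alpha}$ times a polynomial in the problem size, for a fixed $\alpha>0$. All numbers given to the learner are rational with polynomial bit length, and we count bit operations.

\subsection{Linear abstractions}

Let observations lie in the unit ball of $\R^n$. A \emph{linear abstraction} with $k$ states and tolerance $\eps\in[0,1/4]$ has two parts.
\begin{itemize}
\item \emph{Probes} $W_1,\dots,W_H\in\R^{k\times n}$, whose rows have norm at most an integer $\Lambda$. Every observation $s$ at step $h$ must satisfy $\|W_hs-e_z\|_1\le\eps$ for some $z\in[k]$. This $z$ is unique, and we call it the abstract state $z_h(s)$. Put $z_{H+1}\equiv1$.
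\item \emph{Credal sets} $\mathbb M_h(z,a)$, that is, nonempty closed convex sets of distributions on $[0,1]\times[k]$. Under $P_{t,h}$, the law of the reward and the next abstract state must lie in $\mathbb M_h(z_h(s_{t,h}),a_{t,h})$.
\end{itemize}
The maximin values are given by $V_{H+1}=0$ and
\[
Q_h(z,a)=\min_{\mu\in\mathbb M_h(z,a)}\E_{(r,z')\sim\mu}[r+V_{h+1}(z')],\qquad V_h(z)=\max_aQ_h(z,a).
\]
We view them as functions of observations through $z_h$. We assume they lie in $[0,1]$, which can be arranged by dividing rewards by $H$. The learner knows only $n,k,\A,H,T,\Lambda$ and $\eps$.

\begin{theorem}[efficient $\sqrt T$ learning]\label{thm:main}
There is a deterministic learner, running in time polynomial in $n,k,|\A|,H,T$ and $\log\Lambda$, such that for every linear abstraction and every adversary that obeys it,
\[
R_T\le\tilde O\big(k\,n^2|\A|^2H^{5/2}\,(\sqrt T+\eps T)\big).
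\]
\end{theorem}

Here $\tilde O$ hides factors polylogarithmic in the parameters, including $\Lambda$. For $\eps=0$ the dependence on $T$ is optimal up to logarithms, since the case $H=k=1$ contains stochastic bandits~\cite{auer02}.

\begin{remark}
If each credal set is a single distribution, no policy can earn more than $V_1$ in expectation, even by using the raw observations. Then $R_T$ is the usual regret against the optimal policy. If instead $W_h=I$, we get tabular robust MDPs, for which Appel and Kosoy~\cite{appel25} asked for a polynomial-time $\tilde O(\sqrt T)$ learner.
\end{remark}

\subsection{Certificates}

We prove a more general statement. Let observations be arbitrary, and let the learner see features $\phi(s,a)\in\R^d$ of the current observation for each action. Assume $\|\phi\|_2\le\Gamma$ for a known integer $\Gamma$.

\begin{definition}\label{def:cert}
Let $k,B\ge1$ be integers and $\eps\in[0,1)$. A \emph{$(k,B,\eps)$-certificate} consists of functions $Q_h:\Obs_h\times\A\to[0,1]$, fixed before the game, where $\Obs_h$ contains every observation that can occur at step $h$. With $V_h=\max_aQ_h(\cdot,a)$ and $V_{H+1}=0$, we require:
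\begin{enumerate}
\item[(C1)] $\E_{t,h}[r_{t,h}+V_{h+1}(s_{t,h+1})]\ge Q_h(s_{t,h},a_{t,h})$ almost surely.
\item[(C2)] Each $V_h$ takes at most $k$ positive values.
\item[(C3)] Each positive value $q$ of $V_h$ has a \emph{detector} $g=w^T\phi$ with $\|w\|_2\le1$. This means that, on $\Obs_h\times\A$,
\begin{itemize}
\item $-\eps\le g\le B$ everywhere,
\item $g(s,a)\le\eps$ whenever $Q_h(s,a)<q$, and
\item every $s$ with $V_h(s)=q$ has an action $a$ with $g(s,a)\ge1$.
\end{itemize}
\end{enumerate}
\end{definition}

So a detector marks actions that guarantee $q$, and it nearly vanishes on those that do not. The learner knows $k,B,\eps$ but not $\Obs_h$, $Q_h$ or the detectors. The condition $\|w\|_2\le1$ is only a normalization, because $\Gamma$ enters our bounds logarithmically.

\begin{theorem}\label{thm:cert}
There is a deterministic learner, running in time polynomial in $d,k,B,|\A|,H,T$ and $\log\Gamma$, whose regret relative to every $(k,B,\eps)$-certificate satisfies
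\[
R_T\le\tilde O\big(kB\,d^2H^{5/2}\,(\sqrt T+\eps T)\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:cert}]
The maximin values satisfy (C1) and (C2). Take $\Gamma=2k\Lambda|\A|$ and $\phi(s,a)=\Gamma\,s\otimes e_a$, so that $d=n|\A|$. The function
\[
g(s,a)=2\sum_{z:\,Q_h(z,a)\ge q}(W_hs)_z
\]
equals $w^T\phi$ for some $\|w\|_2\le1$, and it is within $2\eps$ of $2\cdot\mathbf 1[Q_h(s,a)\ge q]$. Hence the maximin values form a $(k,3,2\eps)$-certificate.
\end{proof}

\begin{remark}
Other features give other abstractions. Monomial features handle probes that are polynomials of bounded degree. Quadratic features handle abstract states that occupy unknown subspaces. Suppose every observation is at distance at least $\gamma$ from the span of the observations of the other abstract states. Let $\Pi_z$ project onto the orthogonal complement of that span for state $z$. Then $\gamma^{-2}\sum_{z:Q_h(z,a)\ge q}\|\Pi_zs\|_2^2$ is a detector with $B=\lceil\gamma^{-2}\rceil$ and $\eps=0$. Theorem~\ref{thm:cert} also applies to any MDP in which $Q^\star$ is a function of a linearly decodable abstract state, even if the abstract process is not Markov.
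\end{remark}

\section{Related work}

\paragraph{Robust learning} Robust bandits are due to Kosoy~\cite{kosoy25}, and their computational study to Kosoy and Pathak~\cite{kp26}. The class in~\cite{kp26} has a continuum of arms and no state, and neither it nor ours contains the other. For tabular problems, Tian et al.~\cite{tian21} obtain $\tilde O(T^{2/3})$ regret efficiently. Appel and Kosoy~\cite{appel25} and Liu et al.~\cite{liu26} obtain $\tilde O(\sqrt T)$ with inefficient algorithms. The results in~\cite{tian21,liu26} also cover simultaneous moves, which we do not. These tabular bounds are polynomial in the number of observed states, which is infinite in our setting.

\paragraph{Learning abstractions} In a block MDP~\cite{du19}, each observation is drawn from a fixed distribution given the abstract state. With a linear probe this is a linear MDP, which can be learned efficiently~\cite{jin20}. Golowich, Moitra and Rohatgi~\cite{golowich24} use this connection to learn decision tree abstractions. The connection fails once the irrelevant part of the observation has memory. Exogenous block MDPs allow memory but no influence from the agent, and have been learned using nearly deterministic dynamics~\cite{efroni22} or a simulator with resets~\cite{mhammedi24}. In an ordinary MDP whose optimal values depend only on a linearly decodable state, $Q^\star$ and $V^\star$ are both linear. That suffices statistically~\cite{du21}, but by itself it does not suffice computationally unless $\mathrm{NP}=\mathrm{RP}$~\cite{kane22}.

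\paragraph{Ideas we borrow} Our learner is an auction in which each winner is paid the next winning bid, as in Baum's Hayek machine~\cite{baum99}; see also~\cite{oesterheld23}. The inner ellipsoid comes from~\cite{kp26}. The forecaster is a self-normalized form of defensive forecasting~\cite{vovk05}, and its guarantee is a kind of multicalibration~\cite{hebert18}. Like the estimator of~\cite{appel25}, it combines tests of accuracy with one test against overestimating reward. The repeated removal of spanning sets in Section~\ref{sec:root} is modelled on sparse connectivity certificates~\cite{nagamochi92}.

\section{Warmup: A $T^{2/3}$ learner}\label{sec:warm}

In this section and the next we assume $\eps\le T^{-1/2}$. Larger $\eps$ is handled by restarting (Appendix~\ref{app:root}). Fix a certificate and set
\[
\beta=(d+1)\big\lceil\log_2\big(kHT^2|\A|(\Gamma^2+2)\big)\big\rceil,\qquad
\kappa=72B^2\beta,\qquad C=16B\beta .
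\]

We would like an optimistic estimate of $V_h$. Regression does not give one. Our estimate at step $h+1$ depends on irrelevant features, so its conditional mean at step $h$ is an arbitrary function of the history. Optimism on average is not enough either. The adversary can place the rare failures after an optimal action that we seldom try, and the errors can then multiply from step to step. We will instead obtain optimism at every observation.

\paragraph{The auction} Each step $h$ has a pool of \emph{bidders}. A bidder has a \emph{margin} $m>0$ and a \emph{level} $u\in(0,1]$ that is a multiple of $m$. It keeps an ellipsoid in $\R^d$. Given $s_{t,h}$, it bids $u-m$ for every action whose feature vector lies outside its ellipsoid. The highest bid wins, with ties broken in a fixed order, and the learner plays that action. The \emph{price} $\hat V_{t,h}$ is the winning bid. If nobody bids, the price is $0$ and the learner plays a fixed action. Put $\hat V_{t,H+1}=0$. Only the winner is updated, using its \emph{payment}
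\[
y_{t,h}=r_{t,h}+\hat V_{t,h+1}\in[0,2].
\]

Define the \emph{deficit} $\Delta_{t,h}=V_h(s_{t,h})-\hat V_{t,h}$. Telescoping gives
\begin{equation}\label{eq:decomp}
V_1(s_{t,1})-\sum_hr_{t,h}=\Delta_{t,1}+\sum_h(\hat V_{t,h}-y_{t,h}).
\end{equation}
A bidder's \emph{loss} is the sum of its winning bids minus its payments. Steps with no bid contribute nonpositive terms to the last sum in~\eqref{eq:decomp}. So the regret is at most the total initial deficit plus the total loss of all bidders.

\paragraph{The bidders} A bidder at level $u$ should stop bidding where it is paid less than $u$. It must keep bidding wherever a detector $w$ for a value above $u$ is at least $1$. Its ellipsoid should therefore stay close to the hyperplane $w^\perp$. One low payment does not show that $w^T\phi\approx0$, since payments are noisy. A low \emph{forecast} of the payment is better evidence. If the forecasts are calibrated against all linear functions of $\phi$, then they can rarely be much below $u$ where $w^T\phi$ is large. We therefore weight each sample by the squared shortfall of its forecast.

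\begin{algo}[a bidder with level $u$ and margin $m$]\label{alg:bidder}
Start with $b=0\in\R^{d+1}$ and $\Sigma=I_{d+1}$. Let $M$ denote the upper left $d\times d$ block of $\Sigma$.
\begin{enumerate}
\item \emph{Bid} $u-m$ on a feature vector $\phi$ if and only if $\phi^TM^{-1}\phi>1/\kappa$.
\item \emph{Forecast.} On winning with $\phi$, define for $p\in[0,2]$
\[
x(p)=\big((u-p)_+\,\phi,\ 1\big),\qquad f(p)=b^T\Sigma^{-1}x(p).
\]
If $f(0)\le0$, take $p=0$. Otherwise, if $f(2)\ge0$, take $p=2$. Otherwise use bisection to find $p$ with $|f(p)|\le1/(4T)$.
\item \emph{Update.} On receiving the payment $y$, add $(y-p)\,x(p)$ to $b$ and $x(p)x(p)^T$ to $\Sigma$.
\end{enumerate}
\end{algo}

The next two lemmas are proved in Appendix~\ref{app:warm}. They hold for any rule that creates and discards bidders between episodes on the basis of the history.

\begin{lemma}[bidders lose little]\label{lem:loss}
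The total loss of a bidder with margin $m$ is always at most $C^2/(4m)$.
\end{lemma}

\begin{lemma}[bidders keep bidding]\label{lem:sound}
There is an event $\mathcal G$ of probability at least $1-1/T$ on which the following holds for all $t$, $h$ and $D\ge0$. Suppose that in episode $t$ the pool at step $h$ contains a bidder with margin $m$ and level $u\le V_h(s_{t,h})-D$. Suppose also that $\Delta_{t',h+1}\le D$ in every earlier episode $t'$ in which this bidder won. Then $\hat V_{t,h}\ge u-m$.
\end{lemma}

\begin{theorem}\label{thm:warm}
Let $m=1/\lceil(T/C^2)^{1/3}\rceil$. At every step, use bidders with margin $m$ and levels $m,2m,\dots,1$. Then $R_T=O(H(CT)^{2/3})$.
\end{theorem}

\begin{proof}
We show that on $\mathcal G$ we have $\Delta_{t,h}\le2m(H-h+1)$ for all $t$, by downward induction from $\Delta_{t,H+1}=0$. Let $q=V_h(s_{t,h})$ and $D=2m(H-h)$, and let $u$ be the largest multiple of $m$ not exceeding $q-D$. If $u\le0$, then $\Delta_{t,h}\le q<D+m$. Otherwise Lemma~\ref{lem:sound} gives $\hat V_{t,h}\ge u-m>q-D-2m$. This completes the induction.

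There are $H/m$ bidders, and the complement of $\mathcal G$ contributes at most $1$ to $R_T$. By~\eqref{eq:decomp} and Lemma~\ref{lem:loss}, $R_T\le2HmT+HC^2/(4m^2)+1$. This proves the claim for $T\ge C^2$. For smaller $T$ we have $R_T\le T\le(CT)^{2/3}$.
\end{proof}

\subsection{Computational tractability}\label{sec:comp}

A bidder only inverts matrices and bisects. Appendix~\ref{app:warm} shows that $b^T\Sigma^{-1}b\le5\beta$. Since $\Sigma\succeq I$, the function $f$ is $\sqrt{5\beta}\,\Gamma$-Lipschitz, and bisection stops after $O(\log(T\beta\Gamma))$ halvings. Forecasts therefore have that many bits, however long the game has run. Each entry of $b$ and $\Sigma$ is a sum of at most $T+1$ terms of polynomial bit length. All operations can thus be performed exactly in polynomial time.

\section{A $\sqrt T$ learner}\label{sec:root}

The warmup pays for $1/m$ bidders per step, but its proof uses only those whose levels lie just below one of the $k$ values of $V_h$. We would like to create only those. Past prices show where they are. If the price at an observation of value $q$ has ever been slightly too low, then that price lies near $q$. We use coarse bidders to keep prices from being much too low, and place finer bidders around a short list of past prices.

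An error at a coarse scale can wrongly enlarge the ellipsoid of a fine bidder, so we replace bidders periodically. Set
\[
L=\lceil\beta C\sqrt{HT}\rceil,\qquad J=\min\{j\ge1:\ L2^j\ge T\},\qquad N=JkH .
\]
For each \emph{scale} $j=0,\dots,J$, let $m_j=2^{-j}$ and cut the episodes into consecutive \emph{windows} of length $L2^j$, the last possibly shorter. The windows of different scales are nested.

It remains to choose the short list. Each past episode $t$ and each action $a$ give a step-$h$ \emph{record} $(\phi(s_{t,h},a),\hat V_{t,h})$. To \emph{sieve} a set of records, start with $G=I_d$ and scan them in increasing order of price. Keep a record $(\phi,v)$ if $\phi^TG^{-1}\phi>1/3$, and in that case add $\phi\phi^T$ to $G$. A sieve keeps few records, and every record is approximately spanned by kept records of no greater price. One sieve could be misled by a window in which prices were far too low. We therefore repeat it $N+1$ times, each time removing the windows it used.

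\begin{algo}\label{alg:main}
Run the auction of Section~\ref{sec:warm}, with the bidders of all scales in one pool per step. Whenever a scale-$j$ window begins, for $1\le j\le J$, do the following for each $h$.
\begin{enumerate}
\item Discard the scale-$j$ bidders of step $h$. Let $P=\varnothing$, and mark all completed scale-$j$ windows as available.
\item Repeat $N+1$ times:
\begin{enumerate}
\item Sieve the step-$h$ records of all available windows together, and add the kept prices to $P$.
\item For each window that supplied a kept record in (a), sieve its step-$h$ records on their own, add the kept prices to $P$, and mark the window unavailable.
\end{enumerate}
\item Create a new scale-$j$ bidder, with margin $m_j$, at every multiple of $m_j$ in $(0,1]$ within distance $4Hm_j$ of $P$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:root}
If $\eps\le T^{-1/2}$, Algorithm~\ref{alg:main} has regret $R_T\le7500\,J^2kB\beta^2H^{5/2}\sqrt T$.
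\end{theorem}

\begin{proof}[Proof sketch]
Call a scale-$j$ window bad if some deficit in it exceeds the bound that the warmup would give with margin $m_j$. A window can be bad because it contains a bad window of scale $j-1$. Otherwise it is bad because the bidder just below some value $q$ of some $V_h$ was missing. This second case leaves a record which ensures that $P$ contains a price near $q$ from then on. So it happens at most once for each pair $(h,q)$, and each scale has at most $kH$ more bad windows than the one before.

A bad window adds $O(HL)$ to the total deficit, at any scale. The bidders of each scale lose $T/L$ times a polynomial factor. Our choice of $L$ balances the two terms. The full proof is in Appendix~\ref{app:root}.
\end{proof}

\section{Hardness}

The results of this section are proved in Appendix~\ref{app:hard}.

One might expect an efficient learner to recover the probe and then plan in the abstract MDP. But even deciding whether a sample admits a nontrivial probe is hard. Our learner avoids this problem because it never names a detector.

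\begin{theorem}\label{thm:np}
Given a finite set $X\subset\mathbb Q^n$, it is NP-hard to decide whether some $W\in\R^{2\times n}$ maps $X$ onto $\{e_1,e_2\}$.
\end{theorem}

Two relaxations of our assumption suggest themselves. The probe could be a linear \emph{classifier}, so that the abstract state is the largest coordinate of $W_hs$. Or we could ask for $Q_h$ itself to be linear, in place of its level sets. Both make learning impossible with polynomially many episodes, even with unlimited computation.

\begin{theorem}\label{thm:lower}
Let $|\A|=2$ and $T\le2^{H-1}$.
\begin{enumerate}
\item[(a)] For every $\eps\in(0,1/4]$ there is $n=O(H/\eps^2)$ such that every learner has $R_T\ge T/2$ for some linear abstraction with $k=2$, $\Lambda=3$ and tolerance $\eps$.
\item[(b)] There are bounded features of dimension $d=O(H^3)$ such that every learner has $R_T\ge T/32$ for some adversary and some functions $Q_h=w_h^T\phi\in[0,1]$, with $\|w_h\|_2\le1$, that satisfy (C1).
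\end{enumerate}
\end{theorem}

Part (a) with $\eps=1/4$ rules out linear classifiers with a constant margin. It also shows that the coefficient of $\eps T$ in Theorem~\ref{thm:main} must grow polynomially with $n$.

\section{Discussion and open problems}

A learner can efficiently exploit a linear abstraction without knowing it and without any model of the rest of its environment. The probe must be accurate to within an inverse polynomial, and Theorem~\ref{thm:lower} shows that this is necessary. We have not tried to optimize the powers of $d$, $k$ and $H$.

Three extensions seem the most interesting. The first is to simultaneous moves, where the benchmark policy may need to randomize. The second is to a single trajectory with average reward. The third is to abstractions that are products of many small factors, so that $k$ is exponentially large. Theorem~\ref{thm:lower}(b) suggests that the last of these will need more than a one-sided Bellman inequality.

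\appendix

\section{Regret analysis of the $T^{2/3}$ learner}\label{app:warm}

We prove Lemmas~\ref{lem:loss} and~\ref{lem:sound}. Fix a bidder with level $u$, and consider its first $\ell\le T$ wins. Let $\phi_i,p_i,y_i$ be the feature vector, forecast and payment of win $i$. Put
\[
\alpha_i=(u-p_i)_+\in[0,1],\qquad \xi_i=y_i-p_i\in[-2,2],\qquad x_i=(\alpha_i\phi_i,1).
\]
Let $b_i,\Sigma_i,M_i$ be the bidder's state after $i$ updates, so that $M_\ell=I+\sum_{i\le\ell}\alpha_i^2\phi_i\phi_i^T$. All eigenvalues of $\Sigma_\ell$ and $M_\ell$ are at most $1+T(\Gamma^2+1)$. Hence both $\ln\det\Sigma_\ell$ and $\ln\det M_\ell$ are at most $\beta$.

\begin{lemma}\label{lem:calib}
For every sequence of payments, $b_\ell^T\Sigma_\ell^{-1}b_\ell\le5\beta$. Moreover, for every $w\in\R^d$,
\begin{align}
\sum_{i\le\ell}\alpha_i(w^T\phi_i)\,\xi_i&\le\sqrt{5\beta\,w^TM_\ell w},\label{eq:cal1}\\
\Big|\sum_{i\le\ell}\xi_i\Big|&\le\sqrt{5\beta(\ell+1)},\label{eq:cal2}\\
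\sum_{i\le\ell}\alpha_i&\le12B\beta\sqrt\ell.\label{eq:cal3}
\end{align}
\end{lemma}

\begin{proof}
Write $\Phi_i=b_i^T\Sigma_i^{-1}b_i$ and $\rho_i=x_i^T\Sigma_{i-1}^{-1}x_i$. Let $f_i=b_{i-1}^T\Sigma_{i-1}^{-1}x_i$, the value of $f$ at the chosen forecast. We have $\Sigma_i^{-1}\preceq\Sigma_{i-1}^{-1}$ and $\Sigma_i^{-1}x_i=\Sigma_{i-1}^{-1}x_i/(1+\rho_i)$. Expanding $b_i=b_{i-1}+\xi_ix_i$ gives
\[
\Phi_i\le\Phi_{i-1}+\frac{2\xi_if_i}{1+\rho_i}+\frac{\xi_i^2\rho_i}{1+\rho_i}.
\]
In the first two cases of the forecasting rule $\xi_if_i\le0$, and in the third $2\xi_if_i\le1/T$. The last term is at most $4\ln(1+\rho_i)=4\ln(\det\Sigma_i/\det\Sigma_{i-1})$. Summing gives $\Phi_\ell\le1+4\beta\le5\beta$. By Cauchy--Schwarz, $|v^Tb_\ell|\le\sqrt{5\beta\,v^T\Sigma_\ell v}$ for every $v$. Taking $v=(w,0)$ and $v=(0,1)$ proves~\eqref{eq:cal1} and~\eqref{eq:cal2}.

The bidder wins only where it bids, so $\phi_i^TM_{i-1}^{-1}\phi_i>1/\kappa$. Thus
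\[
\beta\ge\ln\det M_\ell\ge\sum_i\ln(1+\alpha_i^2/\kappa)\ge\frac1{2\kappa}\sum_i\alpha_i^2 .
\]
So $\sum_i\alpha_i^2\le2\kappa\beta=(12B\beta)^2$, and Cauchy--Schwarz gives~\eqref{eq:cal3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Suppose the bidder wins $\ell\ge1$ times. Since $u-y_i\le\alpha_i-\xi_i$, equations~\eqref{eq:cal2} and~\eqref{eq:cal3} give
\[
\sum_i(u-y_i)\le12B\beta\sqrt\ell+\sqrt{10\beta\ell}\le C\sqrt\ell .
\]
Its loss is therefore at most $C\sqrt\ell-m\ell\le C^2/(4m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
We first define $\mathcal G$. Fix a step $h$, a positive value $q$ of $V_h$ with detector $w$, and an episode $t_0$. Consider the step-$h$ bidder whose first win is in episode $t_0$, if there is one. If its $i$th win is in episode $t'$, put
\[
g_i=w^T\phi_i,\qquad c_i=\alpha_ig_i\mathbf 1[g_i>\eps],\qquad
y_i^\star=r_{t',h}+V_{h+1}(s_{t',h+1}),\qquad \zeta_i=y_i^\star-\E_{t',h}\,y_i^\star .
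\]
Both the identity of the winner and $c_i$ are determined before the draw at $(t',h)$. Also $y_i^\star\in[0,2]$. By Hoeffding's lemma, $\exp(-\lambda\sum_ic_i\zeta_i-\frac{\lambda^2}2\sum_ic_i^2)$, with the sums taken over the wins so far, is a nonnegative supermartingale. Take $\lambda=1/(2B)$. Ville's inequality shows that with probability at least $1-e^{-\beta}$,
\begin{equation}\label{eq:conc}
-\sum_{i\le\ell}c_i\zeta_i\le\frac1{4B}\sum_{i\le\ell}c_i^2+2B\beta\qquad\text{for all }\ell .
\end{equation}
Let $\mathcal G$ be the event that~\eqref{eq:conc} holds for all $(h,q,t_0)$. It fails with probability at most $kHTe^{-\beta}\le1/T$.

Now assume $\mathcal G$, and take a bidder as in the lemma. Let $q=V_h(s_{t,h})\ge u+D>0$, and let $w$ be the detector for $q$. Let $\ell$ be the number of the bidder's wins before episode $t$, and put $Z=\sum_{i\le\ell}c_i^2$. If $g_i\le\eps$ then $|g_i|\le\eps$. Since $\eps^2\ell\le1$,
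\begin{equation}\label{eq:mass}
w^TM_\ell w\le1+Z+\eps^2\ell\le2+Z .
\end{equation}

Suppose $c_i>0$. Then $g_i>\eps$, so by (C3) the pair that was played has $Q_h\ge q$. By (C1), the conditional mean of $y_i^\star$ is at least $u+D$. The assumption on the deficits gives $y_i\ge y_i^\star-D$. Finally $\alpha_i>0$, so $p_i=u-\alpha_i$. Together these give $\xi_i\ge\zeta_i+\alpha_i$. Since $g_i\le B$, we also have $c_i\alpha_i\ge c_i^2/B$. Using~\eqref{eq:conc} and~\eqref{eq:cal3},
\[
\sum_i\alpha_ig_i\xi_i\ \ge\ \sum_ic_i\xi_i-2\eps\sum_i\alpha_i\ \ge\ \frac ZB-\frac Z{4B}-2B\beta-24B\beta .
\]
On the other hand, \eqref{eq:cal1}, \eqref{eq:mass} and the AM--GM inequality give
\[
\sum_i\alpha_ig_i\xi_i\le\sqrt{5\beta(2+Z)}\le\frac{2+Z}{4B}+5B\beta .
\]
Comparing the two bounds yields $Z\le1+62B^2\beta$. Hence $w^TM_\ell w\le65B^2\beta<\kappa$.

By (C3), some action at $s_{t,h}$ has a feature vector $\phi$ with $w^T\phi\ge1$. Then
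\[
1\le(w^T\phi)^2\le(w^TM_\ell w)(\phi^TM_\ell^{-1}\phi)<\kappa\,\phi^TM_\ell^{-1}\phi .
\]
So the bidder bids on this action, and $\hat V_{t,h}\ge u-m$.
\end{proof}

\section{Regret analysis of the $\sqrt T$ learner}\label{app:root}

Assume $\eps\le T^{-1/2}$. If $L>T$, then $R_T\le T<L$ and Theorem~\ref{thm:root} is immediate. So assume $L\le T$. This implies $T\ge4\beta$, and therefore $4\beta\eps^2\le1$.

\begin{lemma}\label{lem:sieve}
A sieve of step-$h$ records keeps at most $4\beta$ records. If $\|w\|_2\le1$ and its input contains a record $(\phi,v)$ with $w^T\phi\ge1$, then it keeps a record $(\phi',v')$ with $v'\le v$ and $|w^T\phi'|>\eps$.
\end{lemma}

\begin{proof}
Each kept record multiplies $\det G$ by more than $4/3$. There are at most $T|\A|$ records, so $\ln\det G\le d\ln(1+T|\A|\Gamma^2)\le\beta$. Since $\ln(4/3)>1/4$, the first claim follows.

If $(\phi,v)$ is kept, the second claim is clear. Otherwise, let $G$ be the matrix at the moment it is scanned. If every record kept earlier had $|w^T\phi'|\le\eps$, we would get
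\[
1\le(w^T\phi)^2\le\tfrac13\,w^TGw\le\tfrac13(1+4\beta\eps^2)\le\tfrac23 .
\]
So some record kept earlier has $|w^T\phi'|>\eps$, and its price is at most $v$.
\end{proof}

Call episode $t$ \emph{$j$-good} if $\Delta_{t,h}\le2m_j(H-h+1)$ for every $h$. Every episode is $0$-good. A scale-$j$ window is \emph{bad} if it contains an episode that is not $j$-good. For $j\ge1$, it is \emph{clean} if all its episodes are $(j-1)$-good.

\begin{lemma}\label{lem:anchor}
Consider the set $P$ computed for step $h$ at the start of a scale-$j$ window. Suppose that at most $N$ completed scale-$j$ windows are not clean. Suppose also that some completed clean scale-$j$ window contains an episode $t$ with $\hat V_{t,h}<V_h(s_{t,h})=q$. Then $P$ intersects $[q-4Hm_j,\,q]$.
\end{lemma}

\begin{proof}
Prices are nonnegative, so $q>0$. Let $w$ be its detector. By (C3), episode $t$ gives a record $(\phi,v)$ with $w^T\phi\ge1$ and $v<q$.

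We claim that some sieve in Step~2 has this record in its input and keeps only records from clean windows. If the window containing $t$ is ever marked unavailable, its own sieve in Step~2(b) qualifies. Otherwise the record is in the input of all $N+1$ sieves of Step~2(a). The records kept by these sieves come from pairwise disjoint sets of windows. At most $N$ of these sets contain a window that is not clean, so one of the sieves qualifies.

By Lemma~\ref{lem:sieve}, that sieve keeps a record $(\phi(s_{t',h},a'),\hat V_{t',h})$ with price less than $q$ on which the detector exceeds $\eps$ in absolute value. By (C3), $V_h(s_{t',h})\ge Q_h(s_{t',h},a')\ge q$. Episode $t'$ is $(j-1)$-good, so $\hat V_{t',h}\ge q-2Hm_{j-1}=q-4Hm_j$. This price belongs to $P$.
\end{proof}

\begin{lemma}\label{lem:count}
On $\mathcal G$, for each $j\le J$ there are at most $jkH$ bad windows of scale $j$.
\end{lemma}

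\begin{proof}
We use induction on $j$. There are no bad windows of scale $0$. Let $j\ge1$. A scale-$j$ window that is not clean contains a bad window of scale $j-1$. So there are at most $(j-1)kH\le N$ such windows. It remains to show that at most $kH$ windows are both bad and clean.

Let $I$ be such a window. Let $h$ be the largest step for which some $t\in I$ has
\begin{equation}\label{eq:viol}
\Delta_{t,h}>2m_j(H-h+1).
\end{equation}
Fix such a $t$, let $q=V_h(s_{t,h})$, and charge $I$ to the pair $(h,q)$. Note that $q>\hat V_{t,h}\ge0$, so by (C2) there are at most $kH$ possible pairs. We show that no pair is charged twice.

Suppose an earlier window was also charged to $(h,q)$. By Lemma~\ref{lem:anchor}, the set $P$ computed for step $h$ at the start of $I$ intersects $[q-4Hm_j,q]$. Put $D=2m_j(H-h)$, and let $u$ be the largest multiple of $m_j$ not exceeding $q-D$. By~\eqref{eq:viol}, $q>D+2m_j$, so $u\in(0,1]$. Also $u\in[q-2Hm_j,q]$, so $u$ is within $4Hm_j$ of $P$. Hence a bidder with level $u$ and margin $m_j$ was created at the start of $I$.

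This bidder wins only during $I$. By the maximality of $h$, we have $\Delta_{t',h+1}\le D$ for all $t'\in I$. (For $h=H$ both sides are $0$.) Lemma~\ref{lem:sound} gives $\hat V_{t,h}\ge u-m_j>q-D-2m_j$, which contradicts~\eqref{eq:viol}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
We first bound the deficits on $\mathcal G$. If episode $t$ is $J$-good, then $\Delta_{t,1}\le2H2^{-J}$. Otherwise, let $j\ge1$ be the smallest scale for which it is not $j$-good. It is then $(j-1)$-good, so $\Delta_{t,1}\le4H2^{-j}$. By Lemma~\ref{lem:count}, at most $NL2^j$ episodes fail to be $j$-good. Since $T2^{-J}\le L$,
\[
\sum_t\Delta_{t,1}\le2HL+4HJNL\le6HJNL .
\]

Next we bound the losses. By Lemma~\ref{lem:sieve}, $|P|\le(N+1)(4\beta+16\beta^2)\le40N\beta^2$. Each price in $P$ gives at most $8H+1\le9H$ levels. Over all steps, a scale-$j$ window thus creates at most $360NH^2\beta^2$ scale-$j$ bidders. By Lemma~\ref{lem:loss}, each loses at most $2^jC^2/4$. There are at most $T/(L2^j)+1$ windows of scale $j$, and $2^J\le2T/L$. So the total loss is at most
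\[
90NH^2\beta^2C^2\sum_{j=1}^J\Big(\frac TL+2^j\Big)\le450\,JNH^2\beta^2C^2\,\frac TL .
\]

The complement of $\mathcal G$ contributes at most $1$ to $R_T$. Using~\eqref{eq:decomp} and $\beta C\sqrt{HT}\le L\le2\beta C\sqrt{HT}$, we obtain
\[
R_T\le462\,JNH\beta C\sqrt{HT}+1 .
\]
Substituting $N=JkH$ and $C=16B\beta$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
We have $J=O(\log(2T))$ and $\beta=\tilde O(d)$, so Theorem~\ref{thm:root} gives the regret bound when $\eps\le T^{-1/2}$. Otherwise, split the episodes into blocks of length $T_0=\lfloor\eps^{-2}\rfloor$, the last possibly shorter, and run Algorithm~\ref{alg:main} afresh on each. The certificate remains valid on every block. There are at most $2T/T_0$ blocks, and $(2T/T_0)\sqrt{T_0}\le3\eps T$, which gives the bound.

For the running time, the counts above show that there are polynomially many bidders and sieves. All levels and prices are multiples of $2^{-J}$, so each bidder runs in polynomial time by Section~\ref{sec:comp}. A sieve sorts at most $T|\A|$ records and evaluates one quadratic form for each. Its matrix $G$ is the identity plus at most $4\beta$ outer products of feature vectors, so these evaluations can also be done exactly in polynomial time.
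\end{proof}

\section{Hardness results}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We reduce from positive 1-in-3-SAT, which is NP-complete~\cite{schaefer78}. An instance is a list of triples of Boolean variables, and we must decide whether some assignment makes exactly one variable in each triple true. Let the variables be $1,\dots,p$, each occurring in some triple. Let $X$ consist of the points $(1,y)$, where $y\in\R^{p+1}$ ranges over
\[
0,\qquad e_0,e_1,\dots,e_p,\qquad 2(e_i+e_j+e_l-e_0)\ \text{ for each triple }\{i,j,l\}.
\]
A matrix $W$ as in the theorem exists if and only if some affine function $f$ of $y$ takes exactly the values $0$ and $1$ on these points. Indeed, the first row of $W$ gives such an $f$, and conversely $f$ and $1-f$ can serve as the rows.

Given such an $f$, we may assume $f(0)=0$ after replacing it by $1-f$ if necessary. Then $f$ is linear, with $\sigma_i=f(e_i)\in\{0,1\}$. Its value at the point of a triple is an even integer, so it is $0$, and $\sigma_i+\sigma_j+\sigma_l=\sigma_0$. If $\sigma_0=0$, then every $\sigma_i$ vanishes and $f$ is constant. So $\sigma_0=1$ and $\sigma$ is a solution. Conversely, a solution together with $\sigma_0=1$ defines a suitable linear $f$.
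\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a tree with nearly orthogonal labels, following Du et al.~\cite{du20}. For $\eta\in(0,1)$, assign a unit vector $\psi(\pi)\in\R^p$ to each binary string $\pi$ of length at most $H$, so that distinct strings have inner product at most $\eta$ in absolute value. For independent normalized random sign vectors, a given pair fails with probability at most $2e^{-p\eta^2/2}$. So such an assignment exists with $p=O(H/\eta^2)$. Taking $p$ to be a square makes it rational.

Let $\A=\{0,1\}$. At step $h$ the observation is $s=(1,\psi(\pi))/2$, where $\pi$ is the string of actions taken so far in the episode. All rewards before step $H$ are $0$. The last reward depends only on whether the full action string equals a secret $\pi^\star$, drawn uniformly from $\{0,1\}^H$. Until the learner plays $\pi^\star$, what it sees does not depend on $\pi^\star$. So it plays $\pi^\star$ at some point in the $T$ episodes with probability at most $T2^{-H}\le1/2$. It suffices to bound the regret averaged over $\pi^\star$.

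(a) Take $\eta=\eps/2$. Let the last reward be $1$ for $\pi^\star$ and $0$ otherwise. Define $W_hs=(c,1-c)$, where $c=\psi(\pi^\star_{<h})^T\psi(\pi)$. The rows of $W_h$ have norm at most $2\sqrt2<3$. We have $W_hs=e_1$ if $\pi$ is a prefix of $\pi^\star$, and $\|W_hs-e_2\|_1\le\eps$ otherwise. These two abstract states follow a deterministic MDP with $V_1=1$. The regret is never negative, and it equals $T$ if $\pi^\star$ is never played. So its average is at least $T/2$.

(b) Take $\eta=1/(8H)$ and $\phi(s,a)=(1,\psi(\pi a))$. Let the last reward be $9/16$ for $\pi^\star$ and $3/8$ otherwise. Define
\[
Q_h(s,a)=\frac14+\frac{\eta h}2+\frac14\,\psi(\pi^\star_{\le h})^T\psi(\pi a).
\]
This lies in $[0,1]$ and is linear in $\phi$ with a coefficient vector of norm at most $1$. It equals $\frac12+\frac{\eta h}2$ if $\pi a$ is a prefix of $\pi^\star$. Otherwise it lies within $\frac\eta4$ of $\frac14+\frac{\eta h}2$. In both cases, for $h<H$, it is at most $V_{h+1}$ of the next observation. For $h=H$ it equals $9/16$ in the first case and is at most $11/32$ in the second. So (C1) holds, and $V_1\ge1/2$.

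The regret is at least $T/8$ if $\pi^\star$ is never played, and it is always at least $-T/16$. Its average is therefore at least $T/16-T/32=T/32$.
\end{proof}

\end{document}
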